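# A short proof of the $L^2$ rate for kernel density estimation on compact Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pelletier's kernel estimator of a density on a smooth compact $d$-dimensional Riemannian manifold without boundary has mean integrated squared error $O(1/(nr^d)+r^4)$. This holds when the density has a bounded second covariant derivative, the kernel is a bounded radial probability density on the unit ball, and the bandwidth $r$ is at most a fixed number smaller than the injectivity radius. We prove this theorem with one change of variables and one second difference along a geodesic. The symmetry of the volume density function, on which the original proof relies, is not used. The bound is obtained at each point, uniformly over the manifold.

***Index Terms* — Kernel density estimation, Riemannian manifolds, volume density function, $L^2$ convergence.**

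## 1 Introduction

Directions, rotations and shapes are examples of data that take values in a manifold. Kernel estimators of their density were studied on spheres by Hall et al. (1987), and series estimators on closed Riemannian manifolds by Hendriks (1990). Pelletier (2005) defined a kernel estimator on any closed Riemannian manifold, using the geodesic distance and the volume density function $\theta$. His main result, Theorem 3.1 of that paper, gives the $L^2$ risk the Euclidean rate $n^{-4/(d+4)}$ for densities with a bounded second covariant derivative. Uniform consistency and asymptotic normality were established by Henry and Rodriguez (2009), and a related estimator was studied by Kim and Park (2013).

The estimator at $p$ gives an observation $q$ the weight $1/\theta_q(p)$, whereas normal coordinates at $p$ produce the Jacobian $\theta_p(q)$. Pelletier cancels these two factors by quoting the identity
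$$\theta_p(q)=\theta_q(p).$$
This identity is a theorem in its own right, usually proved with Jacobi fields (Besse, 1978, Lemma 6.12; Willmore, 1993, p. 221). He then bounds the bias by a covariant Taylor expansion, and the variance by a separate computation of a double integral. The identity is still used in the recent treatments of Balasubramanian and Shi (2026, Appendix H) and Lee et al. (2026, Eq. (2.3) and Lemma A.1). The latter, which derives the moments of the kernel from a common integral formula, is the closest in form to what follows.

We show that the cancellation is unnecessary. The quotient $\theta_p(q)/\theta_q(p)$ is smooth and equals 1 at $q=p$, so it can be absorbed into the density. Pairing opposite directions then removes the whole first-order term, and no derivative of $\theta$ has to be computed. The same formula for the mean also controls the variance, which therefore needs no integral of its own. The only geometry required is the smoothness of geodesics and the existence of normal coordinates.

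The devices themselves are not new. We keep the bias–variance decomposition, and the symmetric second difference and the inequality $\mathbb E Y^2\le(\sup Y)\,\mathbb E Y$ for $Y\ge0$ are classical. For kernels built on the distance of an ambient Euclidean space, it is standard to expand the volume element together with the density and to discard odd terms (Coifman and Lafon, 2006; Berry and Sauer, 2017; Kendrick, 2025, proof of Lemma 4.1). A related expansion is in Berenfeld and Hoffmann (2021, Lemma 3.7). Our contribution is to apply this device to the quotient above, which removes the one non-elementary ingredient from the proof of Pelletier's theorem.

Section 2 defines the estimator and lists the facts that are used. The theorem is proved in Section 3. Section 4 discusses other weights and kernels.

## 2 Definition and first properties

Throughout, $(M,g)$ is a smooth compact Riemannian manifold without boundary, of dimension $d\ge1$. Its distance is $d_g$, its volume measure is $v_g$, and its injectivity radius is $\iota$. For $u\in T_pM$, write $\gamma_u(t)=\exp_p(tu)$. We use two textbook facts (Lee, 2018, Chapters 5 and 6).

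**(G1)** The map $(u,t)\mapsto\gamma_u(t)$ is smooth on $TM\times\mathbb R$. Each $\gamma_u$ is a geodesic of constant speed $\|u\|$, and the differential of $\exp_p$ at $0$ is the identity.

**(G2)** We have $\iota>0$. For each $p$, the map $\exp_p$ is a diffeomorphism from $\{v\in T_pM:\|v\|<\iota\}$ onto the open ball of center $p$ and radius $\iota$, and $d_g(p,\exp_pv)=\|v\|$ for these $v$.

For $v\in T_pM$ with $\|v\|<\iota$, let $J(v)$ be the absolute value of the Jacobian determinant of $\exp_p$ at $v$, computed in orthonormal bases. In a local orthonormal frame $(e_i)$, $J(v)^2$ is the Gram determinant of the vectors $d(\exp_p)_v\,e_i$. This determinant is smooth in $(p,v)$ by (G1) and nonzero by (G2). Thus $J$ is smooth and positive on $\{v\in TM:\|v\|<\iota\}$, and it equals 1 at every zero vector. The volume density function is defined by
$$\theta_p(\exp_pv)=J(v).\tag{1}$$
In other words, the substitution $q=\exp_pv$ gives $dv_g(q)=\theta_p(q)\,dv$, where $dv$ is Lebesgue measure on $T_pM$.

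Fix $r_0$ with $0<r_0<\iota$. Let $K:\mathbb R_+\to\mathbb R_+$ be bounded and measurable, with
$$K(t)=0\ \text{ for } t>1,\qquad \int_{\mathbb R^d}K(\|u\|)\,du=1.\tag{2}$$
Every kernel allowed in Pelletier (2005) satisfies these conditions. Given i.i.d. observations $X_1,\dots,X_n$ with density $f$ with respect to $v_g$, and a bandwidth $0<r\le r_0$, the estimator is
$$f_{n,K}(p)=\frac1n\sum_{i=1}^nY_i(p),\qquad Y_i(p)=\frac{1}{r^d\,\theta_{X_i}(p)}\,K\!\left(\frac{d_g(p,X_i)}{r}\right),\tag{3}$$
where $Y_i(p)=0$ if $d_g(p,X_i)>r$. The set $\{v\in TM:\|v\|\le r_0\}$ is compact, so
$$0\le Y_i(p)\le Br^{-d},\qquad B=\frac{\sup K}{\min_{\|v\|\le r_0}J(v)}<\infty.\tag{4}$$

## 3 Consistency

**Theorem 3.1** *Let $M$, $K$ and $r_0$ be as in Section 2, and let the density $f$ be twice differentiable with bounded second covariant derivative. There is a constant $C$, depending only on $(M,g)$, $K$, $r_0$ and $f$, such that for all $n\ge1$, $0<r\le r_0$ and $p\in M$,*
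$$\mathbb E_f\big(f_{n,K}(p)-f(p)\big)^2\le C\left(\frac1{nr^d}+r^4\right).$$
*Hence, with $C_f=C\,v_g(M)$,*
$$\mathbb E_f\|f_{n,K}-f\|_{L^2(M)}^2\le C_f\left(\frac1{nr^d}+r^4\right),$$
*which is $O(n^{-4/(d+4)})$ when $r\sim n^{-1/(d+4)}$.*

The second inequality is Pelletier's theorem. The proof works with the following functions of one real variable. For $u\in T_pM$ with $\|u\|\le1$, and for $|t|\le r_0$, set
$$h_u(t)=f(q)\,\frac{\theta_p(q)}{\theta_q(p)},\qquad q=\exp_p(tu).$$
By definition, $h_u(0)=f(p)$ and $h_{-u}(t)=h_u(-t)$.

**Lemma 3.2** *Under the assumptions of Theorem 3.1, there is a constant $A$ such that $|h_u(t)|\le A$ and $|h_u''(t)|\le A$ for all $u\in TM$ with $\|u\|\le1$ and all $|t|\le r_0$.*

**Proof.** Running the geodesic backwards from $q=\gamma_u(t)$ gives $p=\exp_q(-t\dot\gamma_u(t))$. By (1),
$$h_u=(f\circ\gamma_u)\,w_u,\qquad w_u(t)=\frac{J(tu)}{J(-t\dot\gamma_u(t))}.$$
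The function $(u,t)\mapsto w_u(t)$ is smooth near the compact set $\{\|u\|\le1,\ |t|\le r_0\}$, so $w_u$, $w_u'$ and $w_u''$ are bounded on that set. Since $\gamma_u$ is a geodesic, the first two derivatives of $f\circ\gamma_u$ are $df(\dot\gamma_u)$ and $\nabla^2f(\dot\gamma_u,\dot\gamma_u)$. Here $\|\dot\gamma_u\|\le1$, $f$ and $df$ are continuous on the compact manifold $M$, and $\nabla^2f$ is bounded by assumption. The product rule gives the result. $\square$

**Proof of Theorem 3.1.** Fix $p$ and write $Y=Y_1(p)$. The substitution $q=\exp_p(ru)$ has $dv_g(q)=r^d\theta_p(q)\,du$ and $d_g(p,q)=r\|u\|$, so
$$\mathbb E_fY=\int_{\|u\|\le1}K(\|u\|)\,h_u(r)\,du.\tag{5}$$
Average (5) with the same integral after the substitution $u\mapsto-u$, and use (2):
$$\mathbb E_fY-f(p)=\frac12\int_{\|u\|\le1}K(\|u\|)\,\big[h_u(r)+h_u(-r)-2h_u(0)\big]\,du.$$
By Lemma 3.2 and Taylor's formula with Lagrange remainder, which does not require $h_u''$ to be continuous, the bracket is at most $Ar^2$ in absolute value. Hence $|\mathbb E_fY-f(p)|\le Ar^2/2$.

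Equation (5) also gives $\mathbb E_fY\le A$, so $\mathbb E_fY^2\le ABr^{-d}$ by (4). Since the $Y_i(p)$ are i.i.d.,
$$\mathbb E_f\big(f_{n,K}(p)-f(p)\big)^2=\frac{\operatorname{Var}_fY}{n}+\big(\mathbb E_fY-f(p)\big)^2\le\frac{AB}{nr^d}+\frac{A^2r^4}{4}.$$
Take $C=\max(AB,A^2/4)$. Integration over $p$ gives the $L^2$ bound, and the choice $r\sim n^{-1/(d+4)}$ gives the rate. $\square$

## 4 Concluding Remarks

The proof shows that the rate does not depend on the particular weight in (3). Replace $1/\theta_{X_i}(p)$ by $a(p,X_i)$, where $a$ is any smooth nonnegative function on $\{d_g<\iota\}\subset M\times M$ with $a(p,p)=1$. Then $w_u(t)$ becomes $J(tu)\,a(p,\gamma_u(t))$, and $B$ becomes $\sup K\cdot\max_{d_g\le r_0}a$. The rest of the argument is unchanged. Theorem 3.1 therefore holds for all these weights, with a constant that also depends on $a$. This includes the uncorrected estimator $a\equiv1$.

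For Pelletier's weight, the symmetry of $\theta$ says that $w_u\equiv1$. It thus shows that $A$ may be replaced by $\sup\|\nabla^2f\|$ in the bias bound. Without it, our constant is expressed through two derivatives of $J$. This makes no difference to the theorem, which asserts only that a constant exists.

The argument also gives the higher-order rate indicated by Pelletier (2005, Section 4); see also Chen and Li (2026, Lemma 23). Let $s\ge2$, and let $f$ be $s$ times differentiable with bounded $s$-th covariant derivative. Let $K$ be bounded, measurable and of arbitrary sign. Assume that it satisfies (2) and that $\int P(u)K(\|u\|)\,du=0$ for every homogeneous polynomial $P$ of degree $1,\dots,s-1$. Put $\kappa=\int|K(\|u\|)|\,du$.

The proof of Lemma 3.2 bounds $h_u$ and $h_u^{(s)}$ by a constant $A$. For fixed $p$, $h_u(t)$ is a $C^{s-1}$ function of $tu$, so $h_u^{(j)}(0)$ is a homogeneous polynomial of degree $j$ in $u$ for $j<s$. Taylor's formula in (5) then bounds the bias by $A\kappa r^s/s!$. With $\sup|K|$ in the definition of $B$, we have $\mathbb E_fY^2\le Br^{-d}\,\mathbb E_f|Y|\le AB\kappa r^{-d}$. The risk is therefore $O(1/(nr^d)+r^{2s})$, which is $O(n^{-2s/(d+2s)})$ for $r\sim n^{-1/(d+2s)}$.
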